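\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{P}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Exhaustive search over all weight matrices in convex selection of fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fixed effects in a high-dimensional linear mixed model can be selected by a convex method with an \(\ell_1\) penalty on the fixed effects and a quadratic penalty on the \(q\) random effects. The result depends on the weights in the quadratic penalty. A grid over the weights has exponential size, so in practice they are guessed or estimated.

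In this paper we ask which models are selected when the weights range over all positive definite matrices and the \(\ell_1\) parameter is also free. For almost all data we list these models exactly, in time polynomial in the sizes of the data and of the list, although deciding whether one given model is selected is NP-hard. We show that a linear family with \(q+1\) parameters already selects all of them, and that \(q\) parameters never suffice. Finally, when the irrepresentable condition fails, we find the limiting probability of recovering the true model. Under a non-degeneracy condition it is below one half for every fixed choice of relative weights and above one half for the full search.
\end{abstract}

\section{Introduction}

Selection of fixed effects in a linear mixed model (LMM) is complicated by the unknown covariance matrix of the random effects. The methods in~\cite{schell,rohart} estimate this matrix, which leads to non-convex problems, while~\cite{fanli,licaili} replace it by a proxy. Jakub\'ik~\cite{jak} proposed the convex method LMMconvexLASSO, in which a matrix of weights \(W\) takes its place. He observed that the number of parameter combinations grows exponentially with the number of variance components, and therefore preselected the weights. This leaves a natural question. What would an exhaustive search over \(W\) find, and can it be carried out?

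Exact searches are known for one or two penalisation parameters. The LASSO path is computed in~\cite{osborne,lars}. The closest work is that of Grasmair, Klock and Naumova~\cite{gkn}, who compute all signed supports of an \(\ell_1\)--\(\ell_2\) method with a single ridge parameter by tiling the parameter plane. The piecewise rational structure of the elastic net is described in~\cite{balcan}. For an arbitrary matrix of weights but no \(\ell_1\) term, Chamberlain and Leamer~\cite{cl} showed that the estimates fill an ellipsoid. The cells of a parametric quadratic program can be enumerated in an output-sensitive way when the parameters enter the optimality conditions as right-hand sides~\cite{cfj}, but \(W\) multiplies the unknowns. We know of no earlier algorithm that handles a growing number of ridge parameters in time polynomial in its output.

In this paper we give such an algorithm for all \(q(q+1)/2+1\) parameters of the method. We use the idea of~\cite{cl} to eliminate \(W\), and a traversal of cells as in~\cite{cfj} for each fixed value of the \(\ell_1\) parameter. The main difficulty is to free this parameter, because the test of a single model then becomes NP-hard. We overcome it by showing that a new model can appear only at one of polynomially many parameter values, which can be computed from the models already found.

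In Section~\ref{sec:vs} we describe the solutions of the method. In Section~\ref{sec:list} we construct the algorithm and prove the hardness result. In Section~\ref{sec:w} we determine how many weights are needed. In Section~\ref{sec:sc} we compute what the search gains in sign recovery, and Section~\ref{sec:end} concludes.

\section{Variable selection}\label{sec:vs}

We consider the LMM \(Y=X\beta^0+Zu^0+\varepsilon\), where
\begin{description}
\item[\(Y\)] is the \(n\times1\) vector of observations,
\item[\(X\)] is the \(n\times p\) matrix of regressors, with columns \(x_j\),
\item[\(Z\)] is a non-zero \(n\times q\) matrix of predictors,
\item[\(u^0,\varepsilon\)] are independent, with distributions \(\mathcal N(0,D)\) and \(\mathcal N(0,\sigma^2I)\).
\end{description}
Both \(p\) and \(q\) may exceed \(n\). The most general version of the method in~\cite{jak} is
\begin{equation}\label{eq:W}
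(\hat\beta,\hat u)=\argmin_{\beta,u}\left[\|Y-X\beta-Zu\|_2^2+\lambda\|\beta\|_1+u^\T Wu\right],
\end{equation}
where \(\lambda>0\) and \(W\) is positive definite. The other versions restrict \(W\) to be scalar, or scalar on each variance component. Eliminating \(u\) gives a LASSO with covariance matrix \(I+ZW^{-1}Z^\T\). So any local minimiser of the penalised likelihood of~\cite{schell} with a positive definite estimate of \(D\) also solves (\ref{eq:W}) for some \((\lambda,W)\); compare~\cite{rohart}. Throughout we put \(\mu=\lambda/2\).

\begin{definition}
A \emph{model} is a vector \(s\in\{-1,0,1\}^p\), and \(S\) denotes its support. The pair \((\lambda,W)\) \emph{selects} \(s\) if \(X_S\) has independent columns and (\ref{eq:W}) has a solution with \(\sign\hat\beta=s\) and \(|x_j^\T(Y-X\hat\beta-Z\hat u)|<\mu\) for all \(j\notin S\).
\end{definition}

For \(u\in\R^q\), let \(\beta(u,\mu)\) be a LASSO solution for the response \(Y-Zu\) and the parameter \(\lambda\). Its residual \(\nu(u,\mu)\) is the projection of \(Y-Zu\) onto \(\{\nu:\|X^\T\nu\|_\infty\le\mu\}\). Put
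\[
z(u,\mu)=Z^\T\nu(u,\mu),\qquad g(u,\mu)=u^\T z(u,\mu),\qquad U_\mu=\{u:g(u,\mu)>0\}.
\]
By the Karush--Kuhn--Tucker conditions, \(\hat u\) is the unique solution of
\begin{equation}\label{eq:kkt}
Wu=z(u,\mu).
\end{equation}

\begin{lemma}\label{lem:U}
Fix \(\mu>0\).
\begin{enumerate}
\item[(a)] If \(z(0,\mu)=0\), then \(\hat u=0\) for every \(W\) and \(U_\mu\) is empty. Otherwise \(\hat u\) ranges over exactly \(U_\mu\), which is connected and has \(0\) in its closure.
\item[(b)] If \(g(u,\mu)\ge0\), then \(g(\tau u,\mu)\ge0\) for \(0\le\tau\le1\). Moreover \(\|\nu(u,\mu)\|_2\le\|Y\|_2\) and \(\mu\|\beta(u,\mu)\|_1\le\|Y\|_2^2/4\).
\end{enumerate}
\end{lemma}

\begin{proof}
A projection onto a convex set is monotone, so \(\tau\mapsto u^\T z(\tau u,\mu)\) is non-increasing. This gives the first claim of (b). The bounds in (b) follow from the identity \(g=\nu^\T(Y-\nu)-\mu\|\beta\|_1\).

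Write \(z_0=z(0,\mu)\). By monotonicity, \(u\in U_\mu\) implies \(u^\T z_0>0\) and \(\tau u\in U_\mu\) for \(0<\tau\le1\). If \(z_0=0\), then \(U_\mu\) is empty and \(u=0\) solves (\ref{eq:kkt}). If \(z_0\ne0\), then \(\hat u\ne0\) and \(g(\hat u,\mu)=\hat u^\T W\hat u>0\). Conversely, for \(u\in U_\mu\) and \(z=z(u,\mu)\), the secant matrix
\begin{equation}\label{eq:secant}
W=I-\frac{uu^\T}{u^\T u}+\frac{zz^\T}{u^\T z}
\end{equation}
is positive definite and satisfies (\ref{eq:kkt}).

By continuity, every compact subset of \(\{u:u^\T z_0>0\}\) lies in \(U_\mu\) after multiplication by a small \(\tau>0\). Applying this to the point \(z_0\), and to the segment between any two points of \(U_\mu\), completes (a). \qed
\end{proof}

For a model \(s\) such that \(X_S\) has independent columns, define the affine functions
\[
\beta_s(u,\mu)=(X_S^\T X_S)^{-1}\bigl(X_S^\T(Y-Zu)-\mu s_S\bigr),\qquad \nu_s=Y-Zu-X_S\beta_s .
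\]
The \emph{cell} of \(s\) is the open polyhedron
\[
C_s=\{(u,\mu):\mu>0,\ \ s_j\beta_{s,j}>0\ (j\in S),\ \ |x_j^\T\nu_s|<\mu\ (j\notin S)\}.
\]
The \emph{closed cell} \(\bar C_s\) has weak inequalities, except for \(\mu>0\). The pair \((\lambda,W)\) selects \(s\) exactly when \((\hat u,\mu)\in C_s\). On \(\bar C_s\) we have \(g=g_s:=u^\T Z^\T\nu_s\). For fixed \(\mu\) the polynomial \(g_s\) is concave, with quadratic part \(-\|(I-P_S)Zu\|_2^2\), where \(P_S\) is the projector onto the columns of \(X_S\). It need not be jointly concave in \((u,\mu)\).

\section{Listing of all models}\label{sec:list}

By Lemma~\ref{lem:U}, the selected models depend on \(Z\) only through its column space. In Sections~\ref{sec:crit} and~\ref{sec:alg} we therefore assume that \(Z\) has independent columns.

\subsection{Critical values}\label{sec:crit}

The first of four genericity conditions concerns \(X\).
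\begin{description}
\item[(G1)] For every model \(s\), if \(X_S^\T\nu=s_S\) has a solution, then \(X_S\) has independent columns. If it has a solution with \(Z^\T\nu=0\), then \([X_S,Z]\) has independent columns.
\end{description}
The first part makes \(\beta(u,\mu)\) unique~\cite[Lemma 2]{tib}. It is then continuous, being locally bounded with a closed graph. By the Fredholm alternative, the second part gives the following.
\begin{equation}\label{eq:fred}
\parbox{0.8\textwidth}{If \([X_S,Z]\) has dependent columns, then \(Zv=X_S\delta\) for some \(v,\delta\) with \(s_S^\T\delta\ne0\).}
\end{equation}

Write \(a\preceq b\) if \(a\) is obtained from \(b\) by setting some coordinates to zero. A \emph{step} changes one coordinate of a model between \(0\) and \(\pm1\). At a point \((u,\mu)\), let \(a=\sign\beta(u,\mu)\). Let \(b_j=x_j^\T\nu/\mu\) if \(|x_j^\T\nu|=\mu\), and \(b_j=0\) otherwise. The coordinates where \(a\) and \(b\) differ are the \emph{ties}, and \([a,b]=\{s:a\preceq s\preceq b\}\) is the \emph{cube} of the point. The point lies in \(\bar C_s\) exactly when \(s\) is in its cube. By continuity, the cubes of nearby points are subcubes of \([a,b]\).

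Now take any pair \(a\preceq b\) with supports \(A\subseteq E\) such that \(X_E\) has independent columns, and put \(T=E\setminus A\). Define the affine space
\[
F_{ab}=\{(u,\mu):x_j^\T\nu_a(u,\mu)=\mu b_j\ \ (j\in T)\}.
\]
It contains every point with cube \([a,b]\). Near such a point all points of \(F_{ab}\) have this cube, because the remaining inequalities are strict.
\begin{description}
\item[(G2)] If \(F_{ab}\) is non-empty, it has codimension \(|T|\).
\item[(G3)] If \(z(0,\mu)=0\) for some \(\mu>0\), then \((0,\mu)\) has no ties.
\end{description}
A pair with non-empty \(F_{ab}\) is of one of three types.
\begin{enumerate}
\item[(i)] The \(|T|\) equations have dependent gradients in \(u\). By (G2), \(\mu\) is constant on \(F_{ab}\). We call this constant the \emph{critical value} of the pair.
\end{enumerate}
Otherwise the sections \(F_{ab}(\mu)=\{u:(u,\mu)\in F_{ab}\}\) are non-empty parallel affine spaces which depend linearly on \((Y,\mu)\). Put \(m_{ab}(\mu)=\sup\{g_a(u,\mu):u\in F_{ab}(\mu)\}\).
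\begin{enumerate}
\item[(ii)] The matrix \([X_A,Z]\) has dependent columns. Along the direction \(v\) from (\ref{eq:fred}), \(\nu_a\) is constant and \(g_a\) has slope \(\mu a_A^\T\delta\ne0\). So \(m_{ab}(\mu)=\infty\) for \(\mu>0\), and the pair has no critical values.
\item[(iii)] The matrix \([X_A,Z]\) has independent columns. Then \(g_a\) is strictly concave in \(u\), and \(m_{ab}\) is a quadratic form in \((Y,\mu)\), found by solving a linear system. The \emph{critical values} are its zeros in \(\mu\).
\end{enumerate}
The last condition ensures that every pair has at most two critical values.
\begin{description}
\item[(G4)] For pairs of type (iii), \(m_{ab}\) is not the zero polynomial in \(\mu\).
\end{description}

\begin{lemma}\label{lem:gen}
Condition (G1) holds for almost all \(X\). Given (G1), conditions (G2)--(G4) hold for almost all \(Y\).
\end{lemma}

\begin{proof}
Generic vectors in \(\R^d\) are independent if there are at most \(d\) of them. If there are more, the equations \(x_j^\T\nu=\pm1\) have no solution. Applying this in \(\R^n\) and in the orthogonal complement of the columns of \(Z\) gives (G1).

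The variable \(Y\) enters the equations of \(F_{ab}\) through \(X_T^\T(I-P_A)\), which has full row rank. If their gradients in \((u,\mu)\) are dependent, they are therefore solvable only for \(Y\) in a proper subspace. This gives (G2).

If (G3) fails at a point with cube \([a,b]\), then \(Y=\nu+X_A\beta_A\), where \(X_E^\T\nu=\mu b_E\) and \(Z^\T\nu=0\). By (G1) such pairs \((\nu,\mu)\) form a space of dimension \(n+1-|E|-q\). So \(Y\) lies in a subspace of dimension at most \(n+1-q-|T|<n\).

For (G4) it suffices that the quadratic form is non-zero. By (G1) there is a \(\nu\) with \(X_E^\T\nu=b_E\) and \(Z^\T\nu\ne0\). Take \(\mu=1\), \(u=Z^\T\nu\) and \(Y=\nu+Zu\). Then \(\nu_a=\nu\), the point lies on \(F_{ab}\), and \(g_a=\|Z^\T\nu\|_2^2>0\). \qed
\end{proof}

We assume (G1)--(G4) until the end of Section~\ref{sec:alg}. Let a point have cube \([a,b]\), and let \(s\in[a,b]\). The constraints of \(\bar C_s\) that are active at the point are \(h_{s,j}\ge0\) for \(j\in T\), where
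\[
h_{s,j}=b_j\beta_{s,j}\ \text{ if } s_j\ne0,\qquad h_{s,j}=\mu-b_jx_j^\T\nu_s\ \text{ if } s_j=0 .
\]
Their common zero set is \(F_{ab}\), so by (G2) their gradients are independent. In particular, the open cell \(C_s\) contains points arbitrarily close to the given one.

The next lemma is the key step. A point on the boundary of \(\{g>0\}\) may have many ties, but we can enter this set while breaking at most two of them.

\begin{lemma}\label{lem:two}
Let \(x^*=(u^*,\mu^*)\) have cube \([a,b]\) and \(g(x^*)\ge0\), and suppose that \(u^*\ne0\) or \(a\ne b\). Let \(\kappa\in\{-1,0,1\}\). Arbitrarily close to \(x^*\) there is a point \((u,\mu)\) with \(g>0\) and \(\sign(\mu-\mu^*)=\kappa\), whose cube \([a',b']\) has \(a'\) within two steps of \(a\) and \(b'\) within two steps of \(b\).
\end{lemma}

\begin{proof}
The function \(g\) is continuous and is polynomial on each closed cell. So its directional derivative \(g'(d)\) at \(x^*\) exists and is continuous in \(d=(d_u,d_\mu)\).

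We first show that if \(g(x^*)=0\), then \(g'(d)>0\) for some \(d\) with \(d_\mu=0\). If \(u^*=0\), then \(z(0,\mu^*)\ne0\) by (G3), and we take \(d_u=z(0,\mu^*)\). Let \(u^*\ne0\), fix \(\mu=\mu^*\), and suppose that there is no such \(d\). Concavity on each cell gives \(g\le0\) near \(u^*\). By Lemma~\ref{lem:U}(b), \(g(\tau u^*)=0\) for all \(\tau<1\) close to \(1\). Choose two such values \(\tau\ne\tau'\) at which \(\beta\) has the same sign vector \(s\). Since \(\nu\) is a projection,
\[
\|\nu(\tau u^*)-\nu(\tau'u^*)\|_2^2\le(\tau'-\tau)(Zu^*)^\T\bigl(\nu(\tau u^*)-\nu(\tau'u^*)\bigr)=0 .
\]
Hence \(Zu^*\) lies in the column space of \(X_S\), and (\ref{eq:fred}) supplies \(v\) and \(\delta\). For small \(|t|\), moving from \(\tau u^*\) to \(\tau u^*+tv\) changes \(\beta_S\) by \(-t\delta\) and leaves \(\nu\) unchanged. So \(g(\tau u^*+tv)=t\mu s_S^\T\delta\). This is positive for one sign of \(t\), a contradiction.

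By continuity of \(g'\), we can now choose \(d\) with \(\sign d_\mu=\kappa\), and with \(g'(d)>0\) in the case \(g(x^*)=0\). This \(d\) belongs to the tangent cone of \(\bar C_s\) for some \(s\in[a,b]\). The cone is generated by the directions parallel to \(F_{ab}\) together with \(|T|\) vectors, each of which changes only one of the functions \(h_{s,j}\).

Map the cone to \(\R^2\) by \(d\mapsto(d_\mu,\nabla g_s(x^*)^\T d)\). By Carath\'eodory's theorem, a non-negative combination \(\tilde d\) of at most two generators has the same image as \(d\). For small \(t>0\), the point \(x^*+t\tilde d\) lies in \(\bar C_s\), has \(g>0\), and has \(\sign(\mu-\mu^*)=\kappa\). All but at most two of the \(h_{s,j}\) vanish there, so its cube is a subcube of \([a,b]\) with at least \(|T|-2\) ties. \qed
\end{proof}

\subsection{The algorithm}\label{sec:alg}

Let \(\M(\mu)\) be the union of the cubes of the points \((\hat u,\mu)\) over all \(W\). It contains the sign vector of every solution of (\ref{eq:W}) with \(\lambda=2\mu\).

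\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item[(a)] If \((0,\mu)\in C_s\), then \(s\in\M(\mu')\) for all \(\mu'\) close to \(\mu\).
\item[(b)] If \(s\in\M(\mu)\), then every neighbourhood of \(\mu\) contains an open interval of values \(\mu'\) for which some pair \((2\mu',W)\) selects \(s\).
\item[(c)] The set \(\M(\mu)\) can be found with \(O(p\,|\M(\mu)|)\) convex quadratic programs.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:U}(a), \(\hat u\) can always be made arbitrarily small. Since \(C_s\) is open, this gives (a), and it also gives (b) when \(z(0,\mu)=0\), by (G3). If \(z(0,\mu)\ne0\), then \(\bar C_s\) contains a point \((u,\mu)\) with \(g>0\). The open set \(C_s\cap\{g>0\}\) has points arbitrarily close to it, which gives (b).

For (c), solve (\ref{eq:W}) with \(W=I\) to get a first model. If \(\hat u=0\), it is the only one. Otherwise \(s\in\M(\mu)\) exactly when the concave function \(g_s(\cdot,\mu)\) has a positive maximum on the section of \(\bar C_s\) at \(\mu\). This test is one convex quadratic program.

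Each cube is connected by steps, the cubes of nearby points are subcubes, and \(U_\mu\) is connected. Hence \(\M(\mu)\) is connected by steps. It suffices to test the at most \(2p\) neighbours of each model found. \qed
\end{proof}

Fix an open interval \(\mathcal I\subseteq(0,\infty)\) of values of \(\mu\), with rational or infinite endpoints. For a set \(\LL\) of models, let \(\operatorname{Crit}(\LL)\) consist of the critical values of all pairs \(a\preceq b\) such that each of \(a\) and \(b\) is within two steps of some member of \(\LL\). These values cut \(\mathcal I\) into open intervals, which we call \emph{gaps}. The algorithm is as follows.
\begin{enumerate}
\item Start with \(\LL=\emptyset\) and no sampled values.
\item While some gap contains no sampled value, sample a rational \(\mu\) in it, add \(\M(\mu)\) to \(\LL\), and update \(\operatorname{Crit}(\LL)\).
\item Return \(\LL\).
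\end{enumerate}

\begin{theorem}\label{thm:list}
Under (G1)--(G4), and hence for almost all \((X,Y)\), the algorithm returns exactly the models selected by the pairs \((\lambda,W)\) with \(\lambda/2\in\mathcal I\) and \(W\) positive definite. These include the sign vector of every corresponding solution of (\ref{eq:W}).

If there are \(N\) such models, the algorithm solves \(O(p^5N^3)\) convex quadratic programs. For rational data its running time is polynomial in \(N\) and the length of the input.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fixed}(b), the required list is the union of the sets \(\M(\mu)\) over \(\mu\in\mathcal I\). So \(\LL\) is always a subset of it, and \(|\operatorname{Crit}(\LL)|=O(p^4N^2)\).

The set \(\operatorname{Crit}(\LL)\) only grows, so no two sampled values ever lie in the same gap. There are therefore \(O(p^4N^2)\) samples, each costing \(O(pN)\) programs. The critical values are roots of linear or quadratic equations whose coefficients have polynomial length. They can be sorted and separated by rationals in polynomial time. Convex quadratic programs with rational data are solvable exactly in polynomial time~\cite{ktk}.

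It remains to show that no model is missed. At termination, call \(\mu\) \emph{good} if \(\M(\mu)\subseteq\LL\), and \emph{bad} otherwise. Let \(J\) be a gap with sampled value \(\mu_0\), which is good. Suppose that \(J\) has bad values above \(\mu_0\), and let \(\mu^*\in J\) be their infimum. Bad values below \(\mu_0\) are treated symmetrically. Either \(\mu^*=\mu_0\), or all of \([\mu_0,\mu^*)\) is good.

There are a model \(s\notin\LL\) and points \((u_k,\mu_k)\in\bar C_s\) with \(g\ge0\) and \(\mu_k\to\mu^*\). By Lemma~\ref{lem:U}(b), the vectors \(Zu_k=Y-\nu-X\beta\) are bounded. So a subsequence converges to a point \(x^*=(u^*,\mu^*)\in\bar C_s\) with \(g(x^*)\ge0\). Let \([a,b]\) be its cube. We show that
\begin{equation}\label{eq:claim}
s\in\M(\mu)\quad\text{for all }\mu\text{ in a neighbourhood of }\mu^* .
\end{equation}
This is a contradiction, because every such neighbourhood contains a good value.

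If \(u^*=0\) and \(a=b\), then (\ref{eq:claim}) is Lemma~\ref{lem:fixed}(a). Otherwise apply Lemma~\ref{lem:two}, with \(\kappa=0\) if \(\mu^*=\mu_0\) and \(\kappa=-1\) if not. The resulting point has \(g>0\) and a good value of \(\mu\), so \(a',b'\in\LL\). Thus the critical values of the pair \((a,b)\) belong to \(\operatorname{Crit}(\LL)\), and \(\mu^*\) is not one of them.

Since \(x^*\in F_{ab}\), the pair is not of type (i). Also \(m_{ab}(\mu^*)\ge g(x^*)\ge0\) and \(m_{ab}(\mu^*)\ne0\), so \(m_{ab}(\mu^*)>0\). By concavity, \(F_{ab}(\mu^*)\) contains points arbitrarily close to \(u^*\) with \(g_a>0\). The sections vary continuously, so for every \(\mu\) near \(\mu^*\) there is a point of \(F_{ab}(\mu)\) with cube \([a,b]\) and \(g>0\). This proves (\ref{eq:claim}).

Every value in every gap is therefore good. By Lemma~\ref{lem:fixed}(b) each required model occurs on an interval of values, hence in some gap, and so it belongs to \(\LL\). \qed
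\end{proof}

\subsection{Testing a single model}

One might try to test the neighbours of known models directly, with \(\lambda\) free. We show that this test is intractable in general. The following construction is also used in Section~\ref{sec:w}.

\begin{lemma}\label{lem:real}
Let \(c,y\in\R^q\). Let \(C\) be a non-empty bounded open polyhedron in the variables \((u,\mu)\), with closure in \(\{\mu>0\}\). There are data \((X,Y,Z)\) and a model \(s\) with \(C_s=C\) and \(z=y+\mu c-u\) on \(C\). For rational input they can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Write \(C=\{\ell_j>0:j=2,\dots,p\}\) with affine \(\ell_j\). Let \(Z\) consist of the row \(c^\T\), the \(q\times q\) identity matrix, and a zero row. Take \(Y=(Y_1,y^\T,1)^\T\), \(x_1=e_1\) and \(s=(1,0,\dots,0)\). Then
\[
\beta_s=Y_1-c^\T u-\mu,\qquad \nu_s=(\mu,(y-u)^\T,1)^\T,\qquad Z^\T\nu_s=y+\mu c-u .
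\]
Every affine function of \((u,\mu)\) has the form \(x^\T\nu_s\). Choose \(x_j\) with \(x_j^\T\nu_s=\mu-\epsilon\ell_j\). Take \(\epsilon>0\) so small, and \(Y_1\) so large, that \(\epsilon\ell_j<2\mu\) and \(\beta_s>0\) on \(C\). \qed
\end{proof}

\begin{proposition}\label{prop:np}
It is NP-hard to decide, for rational data and a given model \(s\), whether some pair \((\lambda,W)\) selects \(s\).
\end{proposition}

\begin{proof}
We adapt the reductions for quadratic programs with one negative eigenvalue in~\cite{pv,matsui}. Take a formula in \(k\) variables with three literals per clause, and put \(q=1+k(k+1)/2\). For a large \(R\), let \(c=2e_2\) and \(y=2Re_1-2e_2\). Introduce affine coordinates \((w,t,\xi)\) by
\[
w=\mu-1,\quad v=u-Re_1-we_2,\quad t=2R(v_1-R),\quad \xi=R(v_2,\dots,v_q).
\]
Then
\[
g=u^\T(y+\mu c-u)=R^2+w^2-\|v\|_2^2=w^2-t-\frac{t^2/4+\|\xi\|_2^2}{R^2}.
\]
Name the entries of \(\xi\) as \(\xi_i\) and \(\xi_{ij}\), where \(1\le j<i\le k\). With \(\alpha_i=9^i\), put
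\[
\Phi=\sum_i\alpha_i\xi_i,\qquad \Gamma=\sum_i\alpha_i^2\xi_i+2\sum_{j<i}\alpha_i\alpha_j\xi_{ij}.
\]
Let \(C\) be defined by
\begin{gather*}
0<\xi_i<1,\qquad \max(0,\xi_i+\xi_j-1)<\xi_{ij}<2,\\
0<w<\Phi,\qquad \Gamma-\tfrac14<t<2\bigl(\textstyle\sum_i\alpha_i\bigr)^2,
\end{gather*}
and by requiring that in each clause the values \(\xi_i\) or \(1-\xi_i\) of the literals add up to more than \(3/4\). This polyhedron is bounded, and it contains points with all \(\xi_i=1/2\). Choose \(R\), of polynomial length, so that the last term of \(g\) is less than \(1/8\) in absolute value on \(C\). Apply Lemma~\ref{lem:real}. Since \(y+\mu c\ne0\), the model \(s\) is selected exactly when \(g>0\) somewhere on \(C\).

Put \(\delta_i=\min(\xi_i,1-\xi_i)\). On \(C\) we have \(\xi_i-\xi_i^2\ge\delta_i/2\) and \(\xi_i\xi_j-\xi_{ij}\le\delta_i\). As \(\sum_{j<i}\alpha_j\le\alpha_i/8\),
\[
\Gamma-\Phi^2\ge\sum_i\alpha_i^2\delta_i\left(\tfrac12-\tfrac14\right)\ge\sum_i\delta_i .
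\]
If \(g>0\), then \(\Phi^2>w^2>t>\Gamma-1/4\), so every \(\delta_i<1/4\). Rounding the \(\xi_i\) then satisfies every clause. Conversely, a satisfying assignment with \(\xi_{ij}=\xi_i\xi_j\), \(w=\Phi\) and \(t=\Gamma-1/4\) is a point of the closure of \(C\) with \(g\ge1/8\). \qed
\end{proof}

\section{Number of weights}\label{sec:w}

A matrix of weights has \(q(q+1)/2\) free entries. We now ask how many are needed for selection.

\begin{definition}
A family \(\mathcal W\) of positive definite \(q\times q\) matrices is \emph{complete} if, for all data with \(q\) random effects, every model selected by some pair \((\lambda,W)\) is also selected by a pair with \(W\in\mathcal W\).
\end{definition}

\begin{theorem}\label{thm:w}
Let \(q\ge2\).
\begin{enumerate}
\item[(a)] The following family, with \(q+1\) parameters, is complete:
\[
W=\begin{pmatrix}\alpha I&h\\h^\T&\gamma\end{pmatrix},\qquad h\in\R^{q-1},\quad \alpha>0,\quad \alpha\gamma>\|h\|_2^2 .
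\]
\item[(b)] No family contained in an affine space of dimension at most \(q\) is complete.
\item[(c)] The positive definite matrices whose off-diagonal entries are supported on the edges of a given graph form a complete family exactly when the graph is connected.
\end{enumerate}
In the complete families of (a) and (c), the value of \(\lambda\) can be kept unchanged.
\end{theorem}

\begin{proof}
Suppose that \((\lambda,W)\) selects \(s\). If \(\hat u=0\), then every matrix of weights selects \(s\). Otherwise the set of \(u\) with \((u,\mu)\in C_s\) and \(g>0\) is open and non-empty, so it contains a point with no zero coordinate. To prove completeness, it therefore suffices to solve \(Wu=z\) within the family whenever \(u^\T z>0\) and all \(u_i\ne0\).

For (a), write \(u=(u',u_q)\) and \(z=(z',z_q)\). The choice \(h=(z'-\alpha u')/u_q\) and \(\gamma=(z_q-h^\T u')/u_q\) gives \(Wu=z\), and
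\[
u_q^2\bigl(\alpha\gamma-\|h\|_2^2\bigr)=\alpha\,u^\T z-\|z'\|_2^2 .
\]
The right-hand side is positive for large \(\alpha\).

For a connected graph with Laplacian \(L\), take
\[
W=\diag(u)^{-1}\bigl(\diag(u_1z_1,\dots,u_qz_q)+tL\bigr)\diag(u)^{-1}.
\]
Then \(Wu=z\). The kernel of \(L\) is spanned by the vector of ones, on which the diagonal quadratic form equals \(u^\T z>0\). So \(W\) is positive definite for large \(t\).

To prove incompleteness, it suffices to find \((u_0,z_0)\) with \(u_0^\T z_0>0\) and a neighbourhood of it containing no pair \((u,Wu)\) with \(W\in\mathcal W\). Indeed, apply Lemma~\ref{lem:real} with \(c=0\), \(y=u_0+z_0\) and a small box \(C\) around \((u_0,1)\). By (\ref{eq:kkt}) and (\ref{eq:secant}), the resulting model is selected by some \(W\), but by no member of \(\mathcal W\), whatever \(\lambda\) is.

For a disconnected graph, choose \(u_0^\T z_0>0\) with the partial sum over one component negative. That partial sum is non-negative for every pair \((u,Wu)\). This completes (c).

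For (b), let \(\mathcal W\subseteq W_0+\mathcal V\), where \(\mathcal V\) is a space of symmetric matrices of dimension at most \(q\). Choose \(u_0\ne0\) at which \(\dim\mathcal Vu\) is maximal. If this dimension is less than \(q\), then \(W_0u+\mathcal Vu\) is a proper affine subspace which varies continuously near \(u_0\). Any \(z_0\notin W_0u_0+\mathcal Vu_0\) with \(u_0^\T z_0>0\) will do.

If the dimension is \(q\), then for \(u\) near \(u_0\) there is a unique \(W(u,z)\in W_0+\mathcal V\) with \(W(u,z)u=z\). It is continuous in \((u,z)\), and affine and injective in \(z\). The half-space \(\{z:u_0^\T z>0\}\) contains a line, while the positive semidefinite cone does not. So \(W(u_0,z_0)\) has a negative eigenvalue for some \(z_0\) in the half-space, and this persists nearby. \qed
\end{proof}

The family in (a) corresponds to the penalty \(\Lambda_1\|u'-u_q\theta\|_2^2+\Lambda_2u_q^2\) with \(\theta\in\R^{q-1}\), in which one effect acts as a common factor. By (b), one parameter per variance component is never complete, even if each effect forms its own component. By (c), tridiagonal matrices are complete. The existence of sparse positive definite solutions of \(Wu=z\), used in (c), is known from quasi-Newton methods~\cite{toint}.

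\section{Sign consistency}\label{sec:sc}

We now measure what the search gains, in the asymptotic setting of~\cite{jak}, which follows~\cite{zy}. Let \(p\) and \(q\ge2\) be fixed, let \(D\) be positive definite, and let \(n^{-1}[X,Z]^\T[X,Z]\) converge to a positive definite matrix. Assume that \(\lambda_n/n\to0\) and \(\lambda_n/\sqrt n\to\infty\). Put \(s=\sign\beta^0\), \(H=[X_S,Z]\) and
\[
\Psi^n=H^\T H/n\to\Psi,\qquad \Delta^n=X_{S^c}^\T H/n\to\Delta,
\]
and define
\[
\PP=\left\{\zeta\in\R^q:\left\|\Delta\Psi^{-1}\binom{s_S}{\zeta}\right\|_\infty<1\right\}.
\]
In the limit, the irrepresentable condition of~\cite{jak} says that \(0\in\PP\). We study its strict failure, \(0\notin\bar\PP\). Let \(K=\{t\zeta:t\ge0,\ \zeta\in\bar\PP\}\), with polar cone \(K^\circ=\{u:u^\T\zeta\le0\text{ for all }\zeta\in K\}\).

\begin{theorem}\label{thm:half}
Suppose that \(\PP\) is non-empty and bounded, and that \(0\notin\bar\PP\). Then for every fixed positive definite \(W_0\), including \(W_0=D^{-1}\),
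\[
\Prob\bigl((\lambda_n,\Lambda W_0)\text{ selects }s\text{ for some }\Lambda>0\bigr)\to\Prob(W_0u^0\in K)\in(0,\tfrac12),
\]
whereas
\[
\Prob\bigl((\lambda_n,W)\text{ selects }s\text{ for some }W\bigr)\to1-\Prob(u^0\in K^\circ)\in(\tfrac12,1).
\]
\end{theorem}

\begin{proof}
Given \(W\), let \((\beta_S,u)\) solve the linear equations \(X_S^\T\nu=\mu s_S\) and \(Z^\T\nu=Wu\), where \(\nu=Y-X_S\beta_S-Zu\). The model \(s\) is selected exactly when \(\sign\beta_S=s_S\) and \(\|X_{S^c}^\T\nu\|_\infty<\mu\). With \(\zeta=Wu/\mu\), we have
\begin{align}
\binom{\beta_S}{u}&=\binom{\beta^0_S}{u^0}+r_n-\frac{\mu}{n}(\Psi^n)^{-1}\binom{s_S}{\zeta},\label{eq:a}\\
X_{S^c}^\T\nu/\mu&=\Delta^n(\Psi^n)^{-1}\binom{s_S}{\zeta}+r_n'.\label{eq:b}
\end{align}
Here \(r_n=(H^\T H)^{-1}H^\T\varepsilon\) and \(r'_n=X_{S^c}^\T(I-HH^+)\varepsilon/\mu\). They do not depend on \(W\) and tend to zero in probability. Passing to subsequences, we may assume almost sure convergence. Fix an outcome with \(u^0\ne0\).

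Suppose that \(W_*u^0\in\PP\) for some positive definite \(W_*\), and take \(W=\mu W_*\). By (\ref{eq:a}), \((\beta_S,u)\to(\beta^0_S,u^0)\), so \(\zeta\to W_*u^0\). By (\ref{eq:b}), \(s\) is selected for all large \(n\). A suitable \(W_*\) exists among the multiples of \(W_0\) if \(W_0u^0\) is interior to \(K\). By (\ref{eq:secant}), one exists among all matrices if \(u^0\notin K^\circ\).

Conversely, suppose that matrices \(W_n\) select \(s\) for infinitely many \(n\). Since \(\PP\) is non-empty and bounded, the affine map defining it is injective. So (\ref{eq:b}) bounds \(\zeta_n\), and (\ref{eq:a}) gives \(u_n\to u^0\). Any limit point \(\zeta\) of \(\zeta_n\) lies in \(\bar\PP\), so it is non-zero. From \(u_n^\T\zeta_n\ge0\) we get \((u^0)^\T\zeta\ge0\), so \(u^0\) is not interior to \(K^\circ\). If each \(W_n\) is a multiple of \(W_0\), then \(\zeta\) is a positive multiple of \(W_0u^0\), so \(W_0u^0\in K\).

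The boundaries of \(K\) and \(K^\circ\) are null sets, which proves both limits.

The set \(\bar\PP\) is compact and convex, has interior points, and misses the origin. Hence each of \(K\) and \(K^\circ\) is a closed cone with interior points which, apart from the origin, lies in an open half-space. As \(q\ge2\), such a cone and its negative together miss an open set. Its probability under a centred non-degenerate normal distribution is therefore strictly between \(0\) and \(1/2\). \qed
\end{proof}

As an example, take one positive effect, two irrelevant regressors and \(q=2\), with
\[
\Psi=I,\qquad D=W_0=I,\qquad \Delta=\begin{pmatrix}-2&1&0\\0&0&1\end{pmatrix}.
\]
Then \(\PP=(1,3)\times(-1,1)\), and both cones have a right angle. With a fixed matrix of weights the probability of recovery tends to \(0\), because \(\zeta_n\to0\). Searching over one ridge parameter raises the limit to \(1/4\), and searching over all matrices raises it to \(3/4\).

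For the ordinary LASSO, failure of the irrepresentable condition bounds the probability of recovery by one half~\cite{wain}. Theorem~\ref{thm:half} shows that the full search crosses this bound. It also shows that, under its assumptions, no rule for choosing \(W\) is sign consistent, even a rule that knows the true model.

\section{Conclusion}\label{sec:end}

In Section~\ref{sec:list} we replaced the exponential grid of weights by an exact algorithm. Its list contains the model obtained from every positive definite estimate of the covariance matrix and every \(\lambda\) in the chosen range. A regressor that occurs in all listed models, or in none, is thus unaffected by the choice of weights. An information criterion can also be minimised over the whole list. In Section~\ref{sec:w} we showed that \(q+1\) linear parameters are necessary and sufficient to produce this list. In Section~\ref{sec:sc} we showed that it can contain the true model much more often than the models given by fixed relative weights do.

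The guarantee has limits. The list can be exponentially long, as the LASSO path already can~\cite{my}, and it may be much longer than the list for a structured family of weights. Designs with discrete entries may violate (G1). We have not optimised the exponents in Theorem~\ref{thm:list} or tested the algorithm numerically.

\end{document}
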